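# Near-Bayes-Optimal Queries for Conditional Value-at-Risk via a Reverse Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for *Bayesian optimization* (BO) of the *conditional value-at-risk* (CVaR) are stated through the information gain of the whole black-box function. They do not say how close an algorithm comes to the best possible choice of queries. This paper gives such a comparison for every Gaussian prior, environmental distribution, and risk level. At a fixed noise level, a greedy polynomial-time rule estimates CVaR with at most $1+\eta$ times the error of the Bayes-optimal adaptive policy, plus a negligible term, using a polylogarithmic factor more queries. The same rule optimizes CVaR with a simple regret bounded by the error of the best policy that estimates each design to an accuracy proportional to its optimality gap. Both results follow from a new theorem on Gaussian measures: the Poincaré inequality is tight up to a polylogarithmic factor for every convex function whose Hessian is generated by polynomially many directions. This class contains the negative of CVaR under arbitrary correlations. For *value-at-risk* (VaR), the conclusion fails by a polynomial factor.

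## 1 Introduction

A simulator often lets its user set both a design $\mathbf x$ and an environment $\mathbf w$ that will be random after deployment. A risk-averse user then wants the design whose output $f(\mathbf x,\mathbf W)$ has the best CVaR [4, 13]. Since there may be far more environments than affordable simulations, the main difficulty is deciding which ones to simulate.

The knowledge-gradient method of [4] makes this decision by approximate Bayesian lookahead and has no regret bound. Nguyen, Dai, Low, and Jaillet [13] write CVaR as an average of VaRs and query a *lacing value* of the most uncertain VaR. Their algorithms are efficient and have average regret $\tilde O(\sqrt{\gamma_T/T})$, where $\gamma_T$ is the maximum information gain about $f$. This is also the rate for learning $f$ at every input. CVaR averages over many environments and can be much cheaper to learn. The question is whether an efficient rule can exploit every such saving that the prior allows.

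The obstacle, noted in [13], is that little is known about the distribution of CVaR under a *Gaussian process* (GP). We determine its variance up to a polylogarithmic factor and derive two algorithmic consequences.

First, we prove a reverse Poincaré inequality (Sec. 4.1). Suppose we draw a function from the posterior, freeze its worst $\alpha$-fraction of environments, and compute the posterior variance of the average of $f$ over that set. The expected result is within a polylogarithmic factor of the posterior variance of CVaR. The underlying theorem covers every convex function that bends along few directions.

Second, greedily reducing this surrogate is nearly Bayes-optimal for estimating CVaR (Sec. 4.2). The competitor may be fully adaptive and computationally unbounded.

Third, the same rule yields an optimization algorithm (Sec. 4.3). Its simple regret matches the rate of [13] up to polylogarithmic factors, and it converges at a parametric rate on some priors for which that rate is vacuous (Sec. 5).

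**Related works.** The guarantees in [13, 14] follow the information-gain analysis of [22], and [12] studies CVaR with unknown hyperparameters. We know of no earlier comparison with the optimal adaptive policy for CVaR.

A large gap in the Poincaré inequality is called *superconcentration* [5]. Limits on it are known for maxima of Gaussians [6, 7], and anti-concentration of single order statistics is studied in [10]. With $M$ equally likely environments, CVaR is a minimum of $\binom{M}{\alpha M}$ Gaussians, so bounds logarithmic in the number of Gaussians are polynomial in $M$. Reverse log-Sobolev inequalities hold when the set of gradients has small Gaussian width [9], which CVaR need not satisfy.

The closest algorithmic work is [2]. It shows that querying the most influential bit of a Boolean function is competitive, with a ratio governed by the total influence. We use the same potential argument, together with a Gaussian adaptation of the revealment argument of Schramm and Steif [21]. Our acquisition function averages the Bayesian quadrature criterion [15] over posterior samples; related variance-reduction rules appear in [3, 19]. The proof of the main inequality borrows Maurey's sampling method [18], the fingerprinting argument of Babai and Kimmel [1], and the Gaussian-channel view of stochastic localization [8].

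## 2 Background

Throughout, $C,c>0$ are absolute constants that may change between occurrences. We write $\|\cdot\|_F$ for the Frobenius norm and $\|Z\|_2\triangleq(\mathbb E\|Z\|^2)^{1/2}$ for a random vector $Z$.

### 2.1 Conditional Value-at-Risk

As in the analysis of [13], the sets $\mathbb X$ and $\mathbb W$ are finite, and $\mathbf W$ has a known distribution $p$. Let $v_f(\mathbf x;\alpha')$ be the $\alpha'$-quantile, or VaR, of $f(\mathbf x,\mathbf W)$. For a fixed $\alpha\in(0,1]$, CVaR is $c_f(\mathbf x)\triangleq\frac1\alpha\int_0^\alpha v_f(\mathbf x;\alpha')\,d\alpha'$. By [20] and linear programming duality,

$$c_f(\mathbf x)=\max_{\tau\in\mathbb R}\Big[\tau-\frac1\alpha\sum_{\mathbf w}p(\mathbf w)(\tau-f(\mathbf x,\mathbf w))_+\Big]=\min_{q\in\mathcal Q}\sum_{\mathbf w}q(\mathbf w)f(\mathbf x,\mathbf w),\tag{1}$$

where $\mathcal Q$ is the set of probability vectors $q\le p/\alpha$. The *tail weights* $q_f(\mathbf x,\cdot)$ are the minimizer obtained by filling the lowest values first, with ties broken in a fixed order.

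### 2.2 Gaussian Processes and Benchmarks

The prior of $f$ is Gaussian, with any mean and any covariance $k_0$ such that $k_0(a,a)\le1$. A query $a=(\mathbf x,\mathbf w)$ returns $f(a)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Let $\lambda\triangleq1+\sigma^{-2}$.

After $t$ queries, $\mathbb E_t$ denotes the posterior expectation and $k_t$ the posterior covariance. The posterior mean and standard deviation of $c_f(\mathbf x)$ are $m_t(\mathbf x)$ and $s_t(\mathbf x)$. Let $c_*\triangleq\max_{\mathbf x}c_f(\mathbf x)$, and let $\Delta(\mathbf x)\triangleq c_*-c_f(\mathbf x)$ be the optimality gap.

A *$T$-query policy* makes $T$ adaptive, possibly randomized queries anywhere in $\mathbb X\times\mathbb W$ and reports estimates $\hat c(\mathbf x)$. For $S\subseteq\mathbb X$ and $z\ge1$, our benchmarks are the following infima over all such policies:

$$\mathrm{MSE}^*(S,T)\triangleq\inf\ \mathbb E\sum_{\mathbf x\in S}\big(\hat c(\mathbf x)-c_f(\mathbf x)\big)^2,\tag{2}$$

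$$\mathrm{GAP}_z^*(T)\triangleq\inf\ \Big\|\max_{\mathbf x\in\mathbb X}\big(8z\,|\hat c(\mathbf x)-c_f(\mathbf x)|-\Delta(\mathbf x)\big)\Big\|_2.\tag{3}$$

The first is the Bayes-optimal estimation error. The second forgives an error of $\Delta(\mathbf x)/(8z)$ at each design, so poor designs need only rough estimates.

## 3 Algorithms for Estimating and Optimizing CVaR

Both algorithms maintain a *target set* $S$ of designs and share one rule for selecting queries. CV-EST keeps $S$ fixed, while CV-OPT updates it.

### 3.1 Selection Strategy of the Query

Define the *tail variance* of a design and the *gain* of a query by

$$D_t(\mathbf x)\triangleq\mathbb E_t\sum_{\mathbf w,\mathbf w'}q_f(\mathbf x,\mathbf w)\,q_f(\mathbf x,\mathbf w')\,k_t\big((\mathbf x,\mathbf w),(\mathbf x,\mathbf w')\big),$$

$$G_t(\mathbf x;a)\triangleq\frac{\mathbb E_t\Big[\big(\sum_{\mathbf w}q_f(\mathbf x,\mathbf w)\,k_t((\mathbf x,\mathbf w),a)\big)^2\Big]}{\sigma^2+k_t(a,a)}.$$

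Both are expectations of variables in $[0,1]$. They can be estimated by drawing posterior samples and sorting them. Let $D_t(S)$ and $G_t(S;a)$ be their sums over $\mathbf x\in S$.

The covariance update of a GP does not depend on the observed value. Hence, if the next query is $a$,

$$\mathbb E_t\,D_{t+1}(S)=D_t(S)-G_t(S;a).\tag{4}$$

We select the query with the largest gain.

### 3.2 Selection Strategy of the Target Set

CV-OPT maintains a level $U$ that upper bounds $c_*$ with high probability. It works in *sweeps*. A sweep starts with all designs in $S$ and *closes* a design once its widened upper confidence bound is at most $U$. When all designs are closed, the level is lowered and a new sweep starts.

---

**Algorithm 1** CV-EST and CV-OPT

1. **Input:** prior, budget $n$, and either a target set $S$ (CV-EST) or a width $z$ (CV-OPT).
2. CV-OPT only: set $S\leftarrow\mathbb X$ and $U\leftarrow\max_{\mathbf x}(m_0(\mathbf x)+zs_0(\mathbf x))$.
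3. **For** $t=1,\dots,n$:
   - Query $a_t\in\arg\max_aG_{t-1}(S;a)$ and update the posterior.
   - CV-OPT only: remove from $S$ each $\mathbf x$ with $m_t(\mathbf x)+2zs_t(\mathbf x)\le U$, and record $u(\mathbf x)\leftarrow m_t(\mathbf x)+zs_t(\mathbf x)$.
   - CV-OPT only: if $S=\emptyset$, set $U\leftarrow\max_{\mathbf x}u(\mathbf x)$ and $S\leftarrow\mathbb X$.
4. **Return** the estimates $m_n$ (CV-EST) or $\hat{\mathbf x}\in\arg\max_{\mathbf x}m_n(\mathbf x)$ (CV-OPT).

---

## 4 Theoretical Analysis

Given the first $t$ observations, write $f(a)=\mathbb E_tf(a)+\langle b_a,\theta\rangle$, where $\theta$ is standard Gaussian in $\mathbb R^d$ and $\|b_a\|\le1$. By (1), $h_{\mathbf x}(\theta)\triangleq-c_f(\mathbf x)$ is convex and $1$-Lipschitz, and

$$\nabla h_{\mathbf x}=-\sum_{\mathbf w}q_f(\mathbf x,\mathbf w)\,b_{(\mathbf x,\mathbf w)}\ \text{ a.e.},\qquad D_t(\mathbf x)=\mathbb E_t\|\nabla h_{\mathbf x}\|^2.\tag{5}$$

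The Gaussian Poincaré inequality gives $s_t^2(\mathbf x)\le D_t(\mathbf x)$. We need a converse, since otherwise the algorithm could spend its queries reducing a quantity much larger than the true uncertainty.

### 4.1 The Variance of CVaR

For $r\in(0,1)$, let $P_rh(\theta)\triangleq\mathbb E\,h(r\theta+\sqrt{1-r^2}\,\xi)$, where $\xi$ is standard Gaussian. For unit vectors $u_1,\dots,u_N$, let

$$\mathcal C\triangleq\Big\{\sum_{e=1}^N\omega_eu_eu_e^\top:\omega_e\ge0\Big\}.$$

**Definition 1.** A Lipschitz function $h$ *bends along* $u_1,\dots,u_N$ if $\nabla^2P_rh(\theta)\in\mathcal C$ for all $\theta$ and all $r\in(0,1)$.

CVaR can have exponentially many linear pieces. However, adjacent pieces differ by an exchange of weight between two environments, and there are few such pairs.

**Lemma 1** (proved in Appendix A). Let $\varphi:\mathbb R^M\to\mathbb R$ be Lipschitz and submodular. Suppose $\varphi(y+\tau\mathbf 1)=\varphi(y)+\tau\varphi_0$ for a constant $\varphi_0$ and all $y,\tau$. Then, for every vector $\mu$ and matrix $B$, the function $\theta\mapsto\varphi(\mu+B\theta)$ bends along at most $M^2$ directions. The negative of CVaR is such a $\varphi$.

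**Theorem 1** (Reverse Poincaré inequality). Let $h$ be nonconstant and $R$-Lipschitz, and suppose it bends along $N$ directions. Let $\mathcal E\triangleq\mathbb E\|\nabla h(\theta)\|^2$ for a standard Gaussian $\theta$. Then

$$\mathrm{Var}\,h(\theta)\ \le\ \mathcal E\ \le\ C\log^{20}\!\Big(\frac{3NR^2}{\mathcal E}\Big)\,\mathrm{Var}\,h(\theta).$$

The proof (Appendix C) shows that $\nabla h$ has little weight on Hermite polynomials of high degree. It has three steps. **First**, we reveal the gradient through a Gaussian channel of increasing strength, and at each strength we split the Hessian into large and small eigenvalues. **Second**, convexity shows that the revealed part of the gradient is nearly uncorrelated with the increments due to small eigenvalues. **Third**, the increments due to large eigenvalues have short descriptions, so they are nearly uncorrelated with the unrevealed part. The descriptions come from the next lemma.

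**Lemma 2** (proved in Appendix B). Let $\mathcal S\triangleq\{Ay:A\in\mathcal C,\ y\in\mathbb R^d,\ \|A\|_F\,y^\top Ay\le1\}$. For each integer $J\ge1$, there is a set $\mathcal N_J$ with $\log|\mathcal N_J|\le CJ^2\log^2(3N)$ such that every point of $\mathcal S$ is within distance $7/\sqrt J$ of $\mathcal N_J$.

Combining (5), Lemma 1, and Theorem 1 gives the result for CVaR.

**Corollary 1.** For every prior, $p$, $\alpha$, $t$, $\mathbf x$, and $\delta\in(0,1)$, if $D_t(\mathbf x)\ge\delta$, then

$$s_t^2(\mathbf x)\le D_t(\mathbf x)\le C\log^{20}(3|\mathbb W|/\delta)\,s_t^2(\mathbf x).$$

**Remark 1.** The hypotheses of Lem. 1 are preserved by mixtures, so Theorem 1 covers all spectral risk measures. It also covers the Lovász extension of any submodular set function. An example is the weight of a maximum spanning tree with arbitrarily correlated Gaussian edge weights.

### 4.2 CV-EST

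Imagine running a competing policy on the same $f$, with independent noise and without access to our data. If it would remove much of our posterior variance, then some single query has a large gain.

**Lemma 3** (proved in Appendix D). For any $T$-query policy run in this way, any $t$, and any set $S$ determined by our history up to time $t$,

$$\sum_{\mathbf x\in S}\Big(s_t^2(\mathbf x)-\mathbb E_t\big[(\hat c(\mathbf x)-c_f(\mathbf x))^2\big]\Big)\le4\sqrt{\lambda T\,D_t(S)\max_aG_t(S;a)}.$$

By Corollary 1, the left side is comparable to $D_t(S)$ until we have caught up with the competitor. Until then, (4) forces the tail variance to decay geometrically.

**Theorem 2** (proved in Appendix E). Let $\eta,\delta\in(0,1)$, $T\ge1$, and $\ell\triangleq\log(3|\mathbb X||\mathbb W|/\delta)$. If $n\ge C\lambda\eta^{-2}\ell^{41}T$, then CV-EST satisfies

$$\mathbb E\sum_{\mathbf x\in S}\big(m_n(\mathbf x)-c_f(\mathbf x)\big)^2\le(1+\eta)\,\mathrm{MSE}^*(S,T)+3\delta.$$

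This remains true if the gains are estimated from $\lceil\ell(n|\mathbb X|/\delta)^2\rceil$ fresh posterior samples per iteration. The queries are then selected in time polynomial in $|\mathbb X|$, $|\mathbb W|$, $n$, and $1/\delta$.

### 4.3 CV-OPT

Since CVaR is concave in $f$, its upper tail is sub-Gaussian at the scale of its own standard deviation [16]. Thus $m_t+zs_t$ is a valid upper confidence bound. We show that only polylogarithmically many sweeps are needed to catch up with the competitor, and Lemma 3 bounds the length of each.

**Theorem 3** (proved in Appendix F). There are absolute constants $C_0,C$ for which the following holds. Let $\delta\in(0,1)$, $T\ge1$, $\beta\triangleq C_0\log(3|\mathbb X||\mathbb W|n/\delta)$, and $z\triangleq\sqrt\beta$. If $n\ge C\lambda\beta^{43}T$, then CV-OPT, run with exact posterior expectations, satisfies

$$\mathbb E\big[c_*-c_f(\hat{\mathbf x})\big]\le\mathrm{GAP}_z^*(T)+4\delta.$$

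**Remark 2.** Neither algorithm is given $T$, and neither overhead depends on $\alpha$. We have not optimized the exponents, which are too large to be informative at practical budgets. The benchmark (3) asks the competitor for more than one good design, so Theorem 3 is not a comparison with the smallest achievable simple regret.

## 5 Examples

**CVaR versus VaR.** Let $2M$ equally likely environments have values $\pm\theta_1,\dots,\pm\theta_M$. VaR at level $1/2$ equals $-\min_i|\theta_i|$. Its gradient has norm $1$ and its variance is $O(M^{-2})$. So the reverse inequality fails polynomially for a single VaR, although it holds for the average of VaRs that defines CVaR.

**A logarithm is necessary.** With $M$ independent, equally likely environments and $\alpha=1/M$, CVaR equals $\min_i\theta_i$. Its gradient has norm $1$ and its variance is $\Theta(1/\log M)$ [5].

**The information-gain rate.** Repeatedly querying the input of largest variance gives $\max_ak_T(a,a)=O(\gamma_T/T)$ at a fixed noise level, by Lemmas 5.3 and 5.4 of [22]. CVaR is $1$-Lipschitz in the supremum norm, so $\mathrm{GAP}^*_z(T)=O(\beta\sqrt{\gamma_T/T})$. Theorem 3 therefore recovers, up to polylogarithmic factors, the simple regret implied by [13].

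**A rough environment.** Let $f(\mathbf x,\mathbf w)=f_0(\mathbf x)+f_1(\mathbf x,\mathbf w)$, with all terms independent $\mathcal N(0,1/2)$ and $p$ uniform. For $|\mathbb X|\le T\le|\mathbb W|$, we have $\gamma_T=\Theta(T)$, so the information-gain bound does not decay.

Here $c_f=f_0+c_{f_1}$, and $c_{f_1}(\mathbf x)$ is sub-Gaussian around its known mean with parameter $(\alpha|\mathbb W|)^{-1/2}$. Averaging $\lfloor T/|\mathbb X|\rfloor$ distinct environments per design gives

$$\mathrm{GAP}^*_z(T)=\tilde O\big(\sqrt{|\mathbb X|/T}+(\alpha|\mathbb W|)^{-1/2}\big).$$

CV-OPT inherits this rate with no special treatment of the additive structure.

## 6 Conclusion

Under any Gaussian measure, the variance of CVaR agrees up to a polylogarithmic factor with the expected variance of a sampled tail average. As a result, one greedy rule is nearly Bayes-optimal for estimating CVaR, and it optimizes CVaR at a rate set by the best gap-adaptive estimation policy for the given prior. The best exponent in Theorem 1 lies between $1$ and $20$ and remains open.

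## A Proof of Lemma 1

Submodularity means $\varphi(y\vee y')+\varphi(y\wedge y')\le\varphi(y)+\varphi(y')$. Suppose first that $\varphi$ is smooth. Its Hessian has nonpositive off-diagonal entries by submodularity. It has zero row sums by the assumption on $\varphi(y+\tau\mathbf 1)$. Hence

$$\nabla^2\varphi=\sum_{i<j}(-\partial_i\partial_j\varphi)(e_i-e_j)(e_i-e_j)^\top.$$

Let $\mathcal C$ be generated by the nonzero vectors $B^\top(e_i-e_j)$, normalized. (If there are none, use any unit vector.) The Hessian of $h(\theta)=\varphi(\mu+B\theta)$ lies in the closed convex cone $\mathcal C$, and so does that of $P_rh$.

For general $\varphi$, mollification preserves the hypotheses and converges uniformly. The Hessians of the corresponding functions $P_rh$ then converge pointwise, so the limit lies in $\mathcal C$.

For CVaR, (1) gives $\varphi(y)=\min_\tau\Phi(\tau,y)$, where $\Phi(\tau,y)=-\tau+\alpha^{-1}\sum_ip_i(\tau-y_i)_+$. A convex function of a difference is submodular, so $\Phi$ is jointly submodular. If $\tau,\tau'$ are minimizers for $y,y'$, then

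$$\varphi(y\vee y')+\varphi(y\wedge y')\le\Phi(\tau\vee\tau',y\vee y')+\Phi(\tau\wedge\tau',y\wedge y')\le\varphi(y)+\varphi(y').$$

The translation property holds with $\varphi_0=-1$. $\square$

## B Proof of Lemma 2

The next lemma adapts the argument of [1] to means of random vectors.

**Lemma 4.** Let $\mathcal V\subset\mathbb R^d$ have at most $M$ points, where $M\ge2$. The means of the $\mathcal V$-valued random vectors whose covariance has Frobenius norm at most $\eta$ can be split into at most $\exp(C\log^2M)$ classes of diameter at most $\sqrt{18\eta}$.

*Proof.* For each such mean $X$, fix a random vector $V$ realizing it, with covariance $\Sigma$. For $v\in\mathcal V-\mathcal V$, call $v_1\in\mathcal V$ *accurate for $(X,v)$* if

$$|\langle v,v_1-X\rangle|\le2\sqrt{v^\top\Sigma v}.$$

By Chebyshev's inequality, $V$ is accurate with probability at least $3/4$.

Draw $k=\lceil17\log M\rceil$ independent copies of $V$. By Hoeffding's inequality, the probability that some $v$ has at least $k/2$ inaccurate copies is at most $M^2e^{-k/8}<1$. So there is a list in $\mathcal V^k$ with a strict majority of accurate entries for every $v$. Label $X$ by such a list. There are at most $M^k$ labels.

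Suppose $X$ and $X'$ share a label. For every $v$, some entry is accurate for both, so

$$|\langle v,X-X'\rangle|\le2\sqrt{v^\top\Sigma v}+2\sqrt{v^\top\Sigma'v}.$$

Take $v=V-V'$ with $V,V'$ independent, and let $\varrho=\|X-X'\|$. Then $\mathbb Ev=X-X'$ and $\|\mathbb Evv^\top\|_F\le\varrho^2+2\eta$. Taking expectations and using Jensen's inequality gives $\varrho^2\le4\sqrt{\eta(\varrho^2+2\eta)}$. This implies $\varrho^2\le18\eta$. $\square$

*Proof of Lemma 2.* Let $X=Ay\in\mathcal S$ with $A=\sum_e\omega_eu_eu_e^\top$. Put $\zeta_e=\langle u_e,y\rangle$ and $\tau=y^\top Ay=\sum_e\omega_e\zeta_e^2$. If $\tau=0$, then $X=0$, and we add this point to the net. Otherwise, define

$$\pi_e=\frac12\Big(\frac{\omega_e\zeta_e^2}{\tau}+\frac1N\Big),\qquad\chi_e=\frac{\omega_e\zeta_e}{\pi_e}.$$

Since $\omega_e\le\|A\|_F$, the AM–GM inequality gives $|\chi_e|\le\sqrt{N\omega_e\tau}\le\sqrt N$. Also, $\pi_e\chi_e^2\le2\tau\omega_e$.

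Draw $e\sim\pi$, round $\chi_e$ without bias to an adjacent integer $\tilde\chi$, and set $V_1=\tilde\chi u_e$. Then $\mathbb EV_1=X$ and

$$\mathrm{Cov}(V_1)\preceq2\tau A+\frac14\sum_e\pi_eu_eu_e^\top.$$

The Frobenius norm is monotone on positive semidefinite matrices, so $\|\mathrm{Cov}(V_1)\|_F\le9/4$.

The vector $V_1$ takes values in a set of at most $5N^2$ points that does not depend on $X$. Apply Lemma 4 to the average of $J$ independent copies, with $M=(5N^2)^J$ and $\eta=9/(4J)$. Choosing one point from each class gives the net. $\square$

## C Proof of Theorem 1

The lower bound is the Gaussian Poincaré inequality. For the upper bound, rescale $h$ so that $\mathcal E=1$, and hence $R\ge1$. Let $W_k$ be the squared norm of the degree-$k$ Hermite component of $h$. Then $\mathrm{Var}\,h=\sum_{k\ge1}W_k$ and $\sum_kkW_k=1$.

Fix an integer $K\ge2$, and set

$$\kappa=K^{-1/2},\qquad r=\sqrt{1-\kappa^2},\qquad\ell=\log(3NR^2K).$$

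We will prove

$$\sum_{K<k\le2K}kW_k\le C\ell^{5/4}K^{-1/16}.\tag{6}$$

### C.1 Expressing the Hermite Weight as a Correlation

Let $\theta',\xi$ be independent standard Gaussians, and let $\theta=r\theta'+\kappa\xi$. Define

$$g=\nabla P_rh(\theta),\qquad H=\nabla^2P_rh(\theta),\qquad A=\kappa\,\nabla^2P_rh(\theta').$$

These are bounded smooth functions of the Gaussian variables. We have $H,A\in\mathcal C$ and $\|g\|\le R$, and $A$ is independent of $\xi$. Since $\kappa^2(k-1)r^{2k}\le1$,

$$\mathbb E\|g\|^2\le1,\qquad\mathbb E\|A\|_F^2=\kappa^2\,\mathbb E\|H\|_F^2=\kappa^2\sum_kk(k-1)r^{2k}W_k\le1.\tag{7}$$

Gaussian integration by parts in $\xi$ gives

$$Q\triangleq\mathbb E\langle g,A\xi\rangle=\kappa\,\mathbb E\,\mathrm{tr}(HA)=\kappa^2\sum_kk(k-1)r^{3k-2}W_k.$$

For $K<k\le2K$, we have $\kappa^2(k-1)\ge1$ and $r^{3k}\ge1/64$. So (6) follows once we show $Q\le C\ell^{5/4}\kappa^{1/8}$.

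### C.2 Revealing the Gradient

For $s\ge0$, let $Y_s=sg+\sqrt s\,Z$, where $Z$ is standard Gaussian and independent of $(\theta',\xi)$. Write

$$\hat g_s=\mathbb E[g\mid Y_s],\qquad\Sigma_s=\mathrm{Cov}(g\mid Y_s),\qquad\mathrm{mmse}(s)=\mathbb E\,\mathrm{tr}\,\Sigma_s\le1.$$

We use two standard identities that hold for every bounded random vector $g$ [11, 17]:

$$\frac d{ds}I(g;Y_s)=\frac12\mathrm{mmse}(s),\qquad\frac d{ds}\mathrm{mmse}(s)=-\mathbb E\|\Sigma_s\|_F^2.\tag{8}$$

The second gives $\int_0^\infty\mathbb E\|\Sigma_s\|_F^2\,ds\le1$.

Let $\tilde X$ be a discrete function of $(\theta',\xi)$, with Shannon entropy $\mathbb H(\tilde X)$. By the chain rule,

$$I(g;Y_s)-I(g;Y_s\mid\tilde X)=I(\tilde X;Y_s)\le\mathbb H(\tilde X).$$

Applying the first identity in (8), with and without conditioning on $\tilde X$, yields

$$\int_0^\infty\big\|\mathbb E[g\mid Y_s,\tilde X]-\hat g_s\big\|_2^2\,ds\le2\,\mathbb H(\tilde X).\tag{9}$$

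By Bayes' formula, the Jacobian of $\hat g_s$ with respect to $Y_s$ is $\Sigma_s$. Its Jacobian with respect to $\theta$ is therefore $s\Sigma_sH$. Integration by parts in $\theta$ gives

$$s\,\mathbb E\,\mathrm{tr}(\Sigma_sH)=\mathbb E\langle\hat g_s,\theta\rangle\le\big\|\mathbb E[\theta\mid Y_s]\big\|_2\le\sqrt{2I(\theta;Y_s)}\le\sqrt s.\tag{10}$$

The second inequality holds because a distribution with mean $m$ has relative entropy at least $\|m\|^2/2$ from the standard Gaussian. The third follows from $I(\theta;Y_s)=I(g;Y_s)$ and (8).

Now fix $s_0\ge\kappa/R^2$ and $\Lambda>0$, and put $\vartheta=\Lambda/\sqrt{s_0}$. Split $A=A_>+A_\le$ according to whether its eigenvalues exceed $\vartheta$.

### C.3 Small Eigenvalues

Integration by parts in $\xi$ gives

$$\mathbb E\langle\hat g_s,A_\le\xi\rangle=\kappa s\,\mathbb E\,\mathrm{tr}(\Sigma_sHA_\le).$$

Both $\Sigma_s$ and $H$ are positive semidefinite. By the Cauchy–Schwarz inequality,

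$$\big(\mathrm{tr}(\Sigma_sHA_\le)\big)^2\le\mathrm{tr}(\Sigma_sH)\,\mathrm{tr}(\Sigma_sA_\le HA_\le)\le\vartheta^2\,\mathrm{tr}(\Sigma_sH)\,\|\Sigma_s\|_F\|H\|_F.$$

Hölder's inequality, (7), and (10) then give

$$|\mathbb E\langle\hat g_s,A_\le\xi\rangle|\le\sqrt\kappa\,\vartheta\,s^{3/4}\big(\mathbb E\|\Sigma_s\|_F^2\big)^{1/4}.$$

Using $\int_0^\infty\mathbb E\|\Sigma_s\|_F^2\,ds\le1$ and Jensen's inequality, we obtain

$$\frac1{s_0}\int_{s_0}^{4s_0}|\mathbb E\langle\hat g_s,A_\le\xi\rangle|\,ds\le C\sqrt\kappa\,\Lambda.\tag{11}$$

### C.4 Large Eigenvalues

Let $X=A_>\xi$, and define $b\ge0$ by $b^2=\|A\|_F\,\xi^\top A_>\xi$. We have $X=Ay$, where $y$ is the projection of $\xi$ onto the range of $A_>$. Hence $X\in b\mathcal S$ and $\|X\|\le b$. Also, $\|X\|_2\le1$ by (7).

Since $\mathrm{tr}A_>\le\|A\|_F^2/\vartheta$, Jensen's inequality gives

$$\mathbb E\,b^{4/3}\le\mathbb E\big[(\|A\|_F\,\mathrm{tr}A_>)^{2/3}\big]\le\vartheta^{-2/3}.\tag{12}$$

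We now quantize $X$. Put $\upsilon=\ell^2/s_0$ and $J=\lfloor(b^2/\upsilon)^{1/3}\rfloor$.

- If $J=0$, set $\tilde X=0$. Then $\|X-\tilde X\|^2\le b^2\le b^{4/3}\upsilon^{1/3}$.
- If $J\ge1$, set $b_J=\sqrt{(J+1)^3\upsilon}\ge b$. Then $X\in b_J\mathcal S$, because $\mathcal S$ is star-shaped about $0$. Let $\tilde X$ be a nearest point of $b_J\mathcal N_J$. By Lemma 2, $\|X-\tilde X\|^2\le CJ^2\upsilon\le Cb^{4/3}\upsilon^{1/3}$.

Comparing the law of $J$ with the geometric law $(1-e^{-\ell})e^{-\ell j}$ gives $\mathbb H(J)\le\ell\,\mathbb EJ+2e^{-\ell}$. By Lemma 2,

$$\mathbb H(\tilde X)\le C\ell^2\,\mathbb EJ^2+2e^{-\ell}.$$

Since $e^{-\ell}/s_0\le\kappa$, (12) implies

$$\epsilon^2\triangleq\|X-\tilde X\|_2^2+\frac{\mathbb H(\tilde X)}{s_0}\le C\upsilon^{1/3}\vartheta^{-2/3}+2\kappa=C(\ell/\Lambda)^{2/3}+2\kappa.$$

Next, $\|g-\hat g_s\|_2\le1$ and $\|\tilde X\|_2\le1+\epsilon$. Writing $X=(X-\tilde X)+\tilde X$ gives

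$$|\mathbb E\langle g-\hat g_s,X\rangle|\le\epsilon+(1+\epsilon)\big\|\mathbb E[g\mid Y_s,\tilde X]-\hat g_s\big\|_2.$$

If $\epsilon\le1$, we integrate this bound using (9). If $\epsilon>1$, we use that the left side is at most $1$. In both cases,

$$\frac1{s_0}\int_{s_0}^{4s_0}|\mathbb E\langle g-\hat g_s,A_>\xi\rangle|\,ds\le C\epsilon\le C\big((\ell/\Lambda)^{1/3}+\sqrt\kappa\big).\tag{13}$$

### C.5 Summing over Scales

Let $\psi(s)=\mathbb E\langle g-\hat g_s,A\xi\rangle$, and let $\bar\psi(s_0)$ be its average over $[s_0,2s_0]$. With the split of $A$ fixed at $s_0$,

$$\psi(s)=\mathbb E\langle g-\hat g_s,A_>\xi\rangle-\mathbb E\langle\hat g_s,A_\le\xi\rangle+\mathbb E\langle g,A_\le\xi\rangle.$$

The last term does not depend on $s$. Taking $\Lambda=\ell^{1/4}\kappa^{-3/8}$ in (11) and (13) therefore gives

$$|\bar\psi(s_0)-\bar\psi(2s_0)|\le C\ell^{1/4}\kappa^{1/8}\qquad\text{for all }s_0\ge\kappa/R^2.\tag{14}$$

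It remains to control $\psi$ at the two ends.

- We have $\psi(0)=Q$, since $\mathbb E[A\xi]=0$. Also, $\|\Sigma_s\|_F\le\mathrm{tr}\,\Sigma_s\le R^2$, so (8) gives $\|\hat g_s-\mathbb Eg\|_2^2\le sR^2$. Hence $|\psi(s)-Q|\le\sqrt{2\kappa}$ for $s\le2\kappa/R^2$.
- The vector $g$ lies in a fixed translate of the span of $u_1,\dots,u_N$. Projecting $Y_s/s$ onto this affine space shows $\mathrm{mmse}(s)\le N/s$. Hence $|\psi(s)|\le\sqrt\kappa$ for $s\ge N/\kappa$.

At most $C\ell$ doublings lead from $\kappa/R^2$ past $N/\kappa$. Summing (14) gives $Q\le C\ell^{5/4}\kappa^{1/8}$, which proves (6).

Applying (6) to $K,2K,4K,\dots$ yields

$$\sum_{k>K}kW_k\le C\log^{5/4}(3NR^2K)\,K^{-1/16}.$$

This is at most $1/2$ for $K=\lceil C'\log^{20}(3NR^2)\rceil$, with $C'$ a large enough absolute constant. Then $1/2\le\sum_{k\le K}kW_k\le K\,\mathrm{Var}\,h$. $\square$

## D Proof of Lemma 3

Condition on our history up to time $t$, and use the representation in Sec. 4. Let $\mathcal T$ be the competitor's transcript, including its random seed, and let $a'_1,\dots,a'_T$ be its queries. Given $\mathcal T$, the vector $\theta$ is Gaussian with some mean $m$ and covariance

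$$\Sigma=\Big(I+\sigma^{-2}\sum_{i=1}^Tb_{a'_i}b_{a'_i}^\top\Big)^{-1}.$$

Put $\Gamma=\mathbb E[I-\Sigma]$. If $\nu(a)$ is the expected number of queries at $a$, then $\sum_a\nu(a)=T$ and

$$0\preceq\Gamma\preceq\sigma^{-2}\sum_a\nu(a)\,b_ab_a^\top.\tag{15}$$

Fix $\mathbf x$. For $k\ge1$, let $h^{(k)}$ be the degree-$k$ Hermite component of $h_{\mathbf x}$. Its leading part is $\langle M_k,\theta^{\otimes k}\rangle$ for a symmetric tensor $M_k$, and $\mathrm{Var}\,h^{(k)}=k!\,\|M_k\|^2$.

As in [21], we keep only the top-degree term after conditioning. The polynomial $\xi\mapsto h^{(k)}(m+\Sigma^{1/2}\xi)$ has leading tensor $(\Sigma^{1/2})^{\otimes k}M_k$, so

$$\mathrm{Var}(h^{(k)}\mid\mathcal T)\ge k!\,\langle M_k,\Sigma^{\otimes k}M_k\rangle.$$

For $x_i\in[0,1]$, we have $1-\prod_ix_i\le\sum_i(1-x_i)$. Applying this to the eigenvalues of $\Sigma$ and using the symmetry of $M_k$ gives

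$$\mathrm{Var}\big(\mathbb E[h^{(k)}\mid\mathcal T]\big)\le k\cdot k!\,\big\langle M_k,(\Gamma\otimes I^{\otimes(k-1)})M_k\big\rangle=\mathbb E\|\Gamma^{1/2}\nabla h^{(k)}\|^2.$$

The right sides sum over $k$ to $\mathcal R_{\mathbf x}\triangleq\mathbb E\|\Gamma^{1/2}\nabla h_{\mathbf x}\|^2$. By (5), the components of degree above $K$ have total variance at most $D_t(\mathbf x)/(K+1)$. The triangle and Cauchy–Schwarz inequalities give

$$\sqrt{\mathrm{Var}(\mathbb E[h_{\mathbf x}\mid\mathcal T])}\le\sqrt{K\mathcal R_{\mathbf x}}+\sqrt{D_t(\mathbf x)/(K+1)}.$$

Take $K=\lfloor\sqrt{D_t(\mathbf x)/\mathcal R_{\mathbf x}}\rfloor$, or let $K\to\infty$ if $\mathcal R_{\mathbf x}=0$. Since the conditional mean minimizes the squared error,

$$s_t^2(\mathbf x)-\mathbb E_t\big[(\hat c(\mathbf x)-c_f(\mathbf x))^2\big]\le\mathrm{Var}(\mathbb E[h_{\mathbf x}\mid\mathcal T])\le4\sqrt{D_t(\mathbf x)\mathcal R_{\mathbf x}}.$$

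By (5), $\mathbb E\langle b_a,\nabla h_{\mathbf x}\rangle^2\le(\sigma^2+1)G_t(\mathbf x;a)$. So (15) gives $\sum_{\mathbf x\in S}\mathcal R_{\mathbf x}\le\lambda T\max_aG_t(S;a)$. Summing over $S$ and applying Cauchy–Schwarz completes the proof. $\square$

## E Proof of Theorem 2

Fix a $T$-query policy, and define

$$V_t=\sum_{\mathbf x\in S}s_t^2(\mathbf x),\qquad O_t=\mathbb E_t\sum_{\mathbf x\in S}(\hat c(\mathbf x)-c_f(\mathbf x))^2.$$

We may assume $O_0<\infty$. Then $V_t$ is a supermartingale and $O_t$ is a martingale. Applying Corollary 1 with $\delta/|\mathbb X|$ gives $V_t\le D_t(S)\le LV_t+\delta$, where $L=C\ell^{20}\ge1$.

Let $\tau$ be the first time that $V_t\le(1+\eta)O_t+\delta$. For $t<\tau$, we have $D_t(S)\le2LV_t$ and

$$V_t-O_t\ge\frac{\eta V_t}2\ge\frac{\eta D_t(S)}{4L}.$$

Lemma 3 then gives $\max_aG_t(S;a)\ge D_t(S)/B$, where $B=256\lambda TL^2/\eta^2$.

Each gain is the mean of a variable in $[0,|\mathbb X|]$. Suppose the gains are estimated from $J$ samples. By Hoeffding's maximal inequality, the selected query falls short of the largest gain by at most $|\mathbb X|\sqrt{\ell/(2J)}$ in expectation. For the stated $J$, this is at most $\delta/n$.

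Let $e_t=\mathbb E[D_t(S)\mathbf 1_{\tau>t}]$. By (4), $e_{t+1}\le(1-1/B)e_t+\delta/n$. Hence

$$e_n\le|\mathbb X|e^{-n/B}+\delta\le2\delta.$$

By optional stopping,

$$\mathbb EV_n\le\mathbb EV_{\tau\wedge n}\le(1+\eta)O_0+\delta+e_n.$$

The left side is the error of CV-EST. Taking the infimum over policies proves the theorem. $\square$

## F Proof of Theorem 3

### F.1 Confidence Bounds and a Stopping Time

The main theorem of [16] states that a convex, square-integrable function $h$ of a Gaussian vector satisfies

$$P\big(h<\mathbb Eh-z\sqrt{\mathrm{Var}\,h}\big)\le e^{-cz^2}\qquad\text{for all }z>1.$$

Define

$$\Xi=\max_{\mathbf x,\ 0\le t\le n}\big(c_f(\mathbf x)-m_t(\mathbf x)-zs_t(\mathbf x)\big)_+.$$

Then $P(\Xi>0)\le2n|\mathbb X|e^{-c\beta}$. By Gaussian concentration, each $c_f(\mathbf x)-m_t(\mathbf x)$ is conditionally $1$-sub-Gaussian, so its fourth moment is bounded. Cauchy–Schwarz then gives $\mathbb E\Xi^2\le Cn|\mathbb X|e^{-c\beta/2}$, which is at most $\delta^2$ for large $C_0$. Every level used by the algorithm satisfies

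$$c_*\le U+\Xi.\tag{16}$$

Fix a $T$-query policy. Let $\mathcal L\ge0$ be the maximum inside the norm in (3); we may assume $\|\mathcal L\|_2<\infty$. Define

$$\varepsilon_t=(\mathbb E_t\mathcal L^2)^{1/2},\qquad\zeta_t=(\mathbb E_t\Xi^2)^{1/2},\qquad\rho_t=\mathbb E_tc_*-\max_{\mathbf x}m_t(\mathbf x).$$

Then $\varepsilon_t^2$ and $\zeta_t^2$ are martingales, and $\rho_t$ is a supermartingale with $\rho_t\le\sqrt{2\log|\mathbb X|}\le z$.

Let $\tau$ be the first $t\le n$ with $\rho_t\le\varepsilon_t+2\zeta_t+\delta$, or $\infty$ if there is none. By optional stopping,

$$\mathbb E\,\Delta(\hat{\mathbf x})=\mathbb E\rho_n\le\|\mathcal L\|_2+3\delta+zP(\tau>n).$$

It therefore suffices to show $P(\tau>n)\le\delta/z$.

### F.2 The Length of a Sweep

Let $t<\tau$, and suppose $\mathbf x\in S$ survives the closing test at time $t$. Write $s=s_t(\mathbf x)$. Then $U-m_t(\mathbf x)<2zs$, so (16) gives

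$$\rho_t\le\big(\mathbb E_t\Delta(\mathbf x)^2\big)^{1/2}\le3zs+\zeta_t.$$

Since $t<\tau$, it follows that $3zs>\varepsilon_t+\zeta_t+\delta$. In particular, $s^2>\delta_1\triangleq\delta^2/(9\beta)$.

By definition, $8z|\hat c(\mathbf x)-c_f(\mathbf x)|\le\mathcal L+\Delta(\mathbf x)$. Hence

$$\Big(\mathbb E_t\big[(\hat c(\mathbf x)-c_f(\mathbf x))^2\big]\Big)^{1/2}\le\frac{\varepsilon_t+\zeta_t+3zs}{8z}\le\frac34s.$$

Corollary 1 gives $\delta_1\le D_t(\mathbf x)\le Ls^2$, where $L=C\beta^{20}$. Applying Lemma 3 to the set $S_t$ of surviving designs yields

$$\max_aG_t(S_t;a)\ge D_t(S_t)/B,\qquad B=84\lambda TL^2.$$

Fix $t_0$. For $1\le k\le n-t_0$, let $E_k$ be the event that a sweep starts at time $t_0$, is unfinished at time $t_0+k$, and $\tau>t_0+k$. The target set only shrinks within a sweep, so (4) gives

$$\delta_1P(E_k)\le\mathbb E\big[D_{t_0+k}(S_{t_0+k})\mathbf 1_{E_k}\big]\le|\mathbb X|(1-1/B)^{k-1}.$$

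Take a union bound over $t_0$. Outside an event of probability at most $n|\mathbb X|e^{-\beta}/\delta_1$, if $\tau>n$, then every sweep uses at most $\lceil B\beta\rceil+1$ queries.

### F.3 The Number of Sweeps

When $\mathbf x$ closes at time $t$, call $d=U-m_t(\mathbf x)$ its *margin*. The closing test gives $d\ge2zs_t(\mathbf x)$, so $u(\mathbf x)\le U-d/2$. Thus a completed sweep lowers $U$ by at least half its smallest margin. By (16), $\rho_t\le d+\zeta_t$, so every margin before time $\tau$ exceeds $\delta$.

For $b\in\{\delta,2\delta,4\delta,\dots\}$, say that a completed sweep has *type $b$* if its smallest margin lies in $(b,2b]$.

Let $U_1$ be the initial level. Gaussian concentration for the design attaining $U_1$ gives $c_*\ge U_1-2z$, except with probability $e^{-\beta/2}$. If this holds and $\Xi=0$, then (16) shows that every completed sweep has smallest margin at most $4z$. So only $C\beta$ types can occur.

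Fix a type $b$. Let $\tau_1$ be the first time a design closes with margin at most $2b$. After $\tau_j$, wait until nine sweeps of type $b$ have been completed, counting from the sweep that contains $\tau_j$. Let $\tau_{j+1}$ be the next time a design closes with margin at most $2b$.

At time $\tau_j$, the closing design has posterior mean at least $U-2b$ and standard deviation at most $b$. By Chebyshev's inequality, $c_*\ge U-4b$ with conditional probability at least $3/4$. Nine sweeps of type $b$ would lower the level below $U-4b$. If $c_*\ge U-4b$ and $\Xi=0$, this contradicts (16). Therefore

$$P(\tau_{j+1}\le n)\le\tfrac14P(\tau_j\le n)+P(\Xi>0).$$

If more than $9j$ sweeps have type $b$, then $\tau_{j+1}\le n$. This has probability at most $4^{-j}+2P(\Xi>0)$. Take $j=\lceil\beta\rceil$ and a union bound over the types. Outside these exceptional events, $\tau>n$ implies that at most $C\beta^2$ sweeps are completed.

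### F.4 Combining the Bounds

Outside the exceptional events of F.2 and F.3, $\tau>n$ implies

$$n\le(C\beta^2+1)(\lceil B\beta\rceil+1)\le C\lambda\beta^{43}T.$$

This contradicts the hypothesis on $n$ when its constant is large enough.

The exceptional events have total probability at most $(n|\mathbb X|\beta/\delta)^Ce^{-c\beta}$. For a large enough absolute constant $C_0$, this is at most $\delta/z$. Hence $P(\tau>n)\le\delta/z$, and taking the infimum over policies proves the theorem. $\square$
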